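# The Critical Interference Distance for Noise-Augmented Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Pal and Sulam (2023) proposed that the *interference distance* between the regions of one class governs whether noise-augmented training helps randomized smoothing. Their condition for no benefit asks this distance to exceed the noise level. We show that there is a critical distance that does not depend on the noise level, and we compute it. For convex regions of inradius at most $r$ and Gaussian noise, it equals $2r$ in every dimension. At or above this distance, augmentation never corrects a single input. At any smaller distance it can lower the risk from nearly one to nearly zero, even with uniform data and equal training and smoothing noise. For balls of radius at most $R$ in $\mathbb R^d$, the critical distance is only $(0.5313\ldots+o(1))R/d$, for both Gaussian and uniform noise.

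## 1 Introduction

Randomized smoothing certifies a classifier by replacing its prediction with a majority vote over noisy copies of the input (Lecuyer et al., 2019; Cohen et al., 2019). The base classifier is usually trained on noisy data as well. Pal and Sulam (2023) model the procedure as two rounds of convolution and thresholding, with training noise $\alpha$ and smoothing noise $\beta$. They show that augmentation does not help when the positive class consists of balls separated by more than $\max(\alpha,\beta)$ and the noise is uniform. They also give an example with two nearby intervals in which it helps.

Their separation condition ensures that noise never carries a point from one region to another. It cannot be met by Gaussian noise, and any fixed arrangement violates it once the noise is large. This leads to a question: *is there a distance beyond which augmentation is useless at every noise level, however many regions there are, and what happens just below it?*

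We make three contributions.

1. For convex regions of inradius at most $r$ and Gaussian noise, we prove that a distance of $2r$ rules out any benefit.
2. Below $2r$, we prove that the risks with and without augmentation can approximate any pair in $[0,1]^2$. The largest benefit therefore jumps from zero to one.
3. We show that curvature lowers the critical distance by a factor of order $d$. For balls we find the sharp constant, and two balls are asymptotically the worst case.

Section 2 fixes the model. Section 3 describes the results, and Section 4 states them in full. Sections 5 and 6 discuss earlier work and limitations. The proofs are in the appendices.

## 2 Preliminaries and Setup

Inputs have distribution $p_X$ on a bounded set $\mathcal X\subset\mathbb R^d$. Let $h(x)=\mathbb P(Y=1\mid X=x)$, extended by zero outside $\mathcal X$. The positive region is a finite disjoint union of compact *partitions* with nonempty interior,
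$$A=\{h\ge 1/2\}=I_1\sqcup\dots\sqcup I_M .$$
Its *interference distance* is $\zeta_h=\min_{i\ne j}\operatorname{dist}(I_i,I_j)$.

We assume throughout that the background is at least as confident as the partitions. That is, for some $\tau\in(0,1/2]$,
$$h\le \tfrac12+\tau\ \text{ on }A,\qquad h\le\tfrac12-\tau\ \text{ off }A. \tag{1}$$
This covers noiseless labels, symmetric label noise, and the family $\mathcal H_1$ of Pal and Sulam.

A noise density is *nice* if it is spherically symmetric and nonincreasing in the norm. The main examples are Gaussian noise $p_\sigma=\mathcal N(0,\sigma^2I)$ and uniform noise $p_\sigma=\mathrm{Unif}(B(0,\sigma))$. We call $1_E*p_\sigma$ the *vote* for a set $E$, and write $T_\sigma E=\{1_E*p_\sigma\ge1/2\}$. The smoothed classifier predicts $1$ on
$$S_{0,\beta}=T_\beta A\qquad\text{or}\qquad S_{\alpha,\beta}=T_\beta\{h*p_\alpha\ge1/2\},$$
without and with augmentation respectively. Its excess risk is
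$$\Delta_{\alpha,\beta}(h)=\int_{A\triangle S_{\alpha,\beta}}|2h-1|\,dp_X .$$

These are the objects of Pal and Sulam. Their training rule $h*p_\alpha$ treats the training inputs as uniformly spread, since the exact posterior is $((hp_X)*p_\alpha)/(p_X*p_\alpha)$. Thus $p_X$ enters only by weighting errors, and it can be read as an arbitrary test distribution.

We say that augmentation *never helps* $h$ if $\Delta_{\alpha,\beta}(h)\ge\Delta_{0,\beta}(h)$ for all $\alpha,\beta>0$ and all $p_X$. The *critical distance* of a class of shapes is the infimum of those $\zeta$ for which augmentation never helps any $h$ with partitions in the class and $\zeta_h\ge\zeta$.

**Proposition 2.1.** *If $1_A*p_\sigma<1/2$ off $A$ for every $\sigma>0$, then $S_{\alpha,\beta}\subseteq S_{0,\beta}\subseteq A$ for all $\alpha,\beta>0$. In particular, augmentation never helps.*

*Proof.* By (1), $h\le\frac12-\tau+2\tau1_A$. Hence $\{h*p_\alpha\ge1/2\}\subseteq T_\alpha A\subseteq A$. Apply the monotone map $T_\beta$ and use $T_\beta A\subseteq A$. ∎

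## 3 Main Results

Our first result locates the transition for convex partitions.

**Theorem 3.1 (A zero–one law).** *Let the noise be Gaussian and $d\ge1$. Consider all $h$ whose partitions are convex, have inradius at most $r$, and satisfy $\zeta_h\ge\zeta>0$. Then*
$$\sup_{h,\,p_X,\,\alpha,\,\beta}\big(\Delta_{0,\beta}(h)-\Delta_{\alpha,\beta}(h)\big)=\begin{cases}0,&\zeta\ge2r,\\ 1,&\zeta<2r.\end{cases}$$
*The value $1$ is approached even when $p_X$ is uniform and $\alpha=\beta$.*

The number $2r$ comes from parallel slabs of width $2r$, which fill half of space when their gaps also have width $2r$. We prove that no arrangement of convex sets attracts a larger vote than this stack, at any noise level. Once the gaps may be slightly narrower than the slabs, small movements of the faces can control both rounds of voting.

Round partitions can be much closer before they interfere.

**Theorem 3.2 (Balls).** *For balls of radius at most $R$, with Gaussian or uniform noise, the critical distance is $(c^*+o(1))R/d$ as $d\to\infty$, where $c^*=0.5313\ldots$*

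In high dimension, the hypothesis $\zeta_h>\max(\alpha,\beta)$ can thus be replaced by $\zeta_h\ge0.54R/d$ for the purpose of excluding a benefit. The noise may then reach arbitrarily many balls.

## 4 Detailed Results

### 4.1 Large Separation Regime

Call a convex body *$R$-round* if, for each unit vector $n$, it lies in a ball of radius $R$ that shares its supporting hyperplane with outer normal $n$. Examples are balls of radius at most $R$ and, by Blaschke's rolling theorem, smooth convex bodies with principal curvatures at least $1/R$.

**Theorem 4.1.** *Let the noise be Gaussian and $d\ge 1$. Suppose that either*

*(a) the partitions are convex with inradius at most $r$, and $\zeta_h\ge2r$; or*

*(b) the partitions are $R$-round, and $\zeta_h\ge2(2^{1/d}-1)R$.*

*Then $S_{\alpha,\beta}\subseteq S_{0,\beta}\subseteq A$ for all $\alpha,\beta>0$, and augmentation never helps.*

Part (a) places no restriction on the number or diameters of the partitions. The distance in (b) is about $0.83R$ in the plane and about $1.39R/d$ in high dimension. Both parts follow by comparing the vote with a one-dimensional heat flow evaluated at the signed distance to $A$ (Appendix A).

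### 4.2 Small Separation Regime

**Theorem 4.2.** *Let the noise be Gaussian. Fix $d\ge1$, $0<\zeta<2r$, $a,b\in[0,1]$ and $\varepsilon>0$. There are a cube $\mathcal X$, a noise level $\beta$, and a finite union $A\subset\mathcal X$ of boxes with inradii at most $r$ and pairwise distances at least $\zeta$, such that for $h=1_A$ and uniform $p_X$,*
$$|\Delta_{0,\beta}(h)-a|<\varepsilon,\qquad|\Delta_{\beta,\beta}(h)-b|<\varepsilon .$$
*The same holds if $h*p_\beta$ is replaced by the exact posterior.*

Taking $(a,b)=(1,0)$ gives a distribution on which plain smoothing misclassifies 99% of the inputs, while the augmented classifier is right on 99%. Together with Theorem 4.1(a), this proves Theorem 3.1. Taking $(a,b)=(0,1)$ reverses the roles.

The construction starts from a square wave, whose low Fourier coefficients vanish. Moving its jumps slightly creates low frequencies that dominate after smoothing. We arrange for the resulting classifier to be close to a second pattern without low frequencies, so that the next vote can also be prescribed (Appendix B).

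**Votes away from ties.** That construction uses votes extremely close to $1/2$, but the location of the threshold does not rely on this. Put $\ell=2r+\zeta$ and $\theta=2r/\ell\in(1/2,1)$. Alternate blocks of $n$ slabs, of width $2r$ and gap $\zeta$, with empty stretches of the same length $n\ell$. Let $\alpha=\sqrt n\,\ell$ and $\beta=\sigma n\ell$, and measure length in units of $n\ell$.

As $n\to\infty$, $T_\alpha A$ tends to the union $\Omega$ of the blocks. The plain and augmented votes tend to $\theta W$ and $W$, where $W=1_\Omega*p_\sigma$ exceeds $1/2$ exactly in the interior of $\Omega$. Fix $\sigma$ large enough that $\theta\max W<1/2$. The two error rates per period then tend to $\theta/2$ and $(1-\theta)/2$, a strict gain for every $\zeta<2r$.

**Convexity is needed.** For $d\ge2$, join the boxes of Theorem 4.2 by a thin rod to form one simply connected partition. As the rod narrows, both risks converge to their former values, because the votes are analytic and tie only on null sets. Hence no interference distance rules out a benefit for general shapes.

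### 4.3 Spherical Partitions

Let $\bar\Phi$ be the standard Gaussian upper tail. For $t>0$, define $t'>0$ by $\bar\Phi(t)+\bar\Phi(t')=1/2$, and set
$$c^*=\max_{t>0}\,2t\,(t'-t). \tag{2}$$
The expression is positive for small $t$, tends to zero as $t\to0$, and is negative for large $t$. The maximum is therefore attained. Numerically, $c^*\approx0.5313$, at $t\approx0.30$.

**Theorem 4.3.** *Fix $c>0$, and let $d$ be sufficiently large in terms of $c$.*

*(a) If $c>c^*$, the partitions are balls of radii at most $R$, and $\zeta_h\ge cR/d$, then augmentation never helps, for any family of nice noise distributions.*

*(b) If $c<c^*$ and the noise is Gaussian or uniform, there are two balls of radius $R$ at distance at least $cR/d$, and a level $\beta$, with the following property. For $h$ the indicator of their union, plain smoothing misclassifies a nonempty open set of inputs that augmentation with $\alpha=\beta$ classifies correctly.*

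Placing $p_X$ on this open set gives a strict benefit, so Theorem 3.2 follows. The main step in (a) is that, on any sphere centered outside $A$, all balls except two have negligible total measure (Appendix C).

## 5 Related Work

The closest results are Theorems 4.1 and 4.3 of Pal and Sulam (2023), described in the introduction. They exhibit examples of both behaviors without locating a threshold. Mohapatra et al. (2021) study how smoothing and augmentation shrink bounded or semi-bounded decision regions. Gao et al. (2020) study the loss of realizable hypotheses under noise. The scale $R/d$ also appears in padded partitions of normed spaces (Naor, 2021), where it arises from average density rather than from the vote at every point and scale. We know of no earlier determination of a critical interference distance.

Several of our tools are classical. With Gaussian noise, $T_\sigma$ is a step of the threshold dynamics of Merriman et al. (1994). Barriers built from distance functions are standard there (Barles and Georgelin, 1995) and in heat kernel comparison (Cheeger and Yau, 1981). Two-valued signals with a spectral gap were studied by Logan (1965). Enciso et al. (2017) use different decay rates of frequencies to prescribe the later shape of a diffusing field. Our estimate for spherical caps uses the enlargement argument of Blichfeldt (1929) and Rankin (1955).

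## 6 Conclusion, Limitations and Future Work

The critical interference distance is set by the geometry of the partitions. It equals the largest inscribed diameter for general convex shapes, and it is smaller by a factor of order $d$ for round ones.

The statements that augmentation never helps concern the training rule $h*p_\alpha$. They do not cover the exact posterior under a nonuniform marginal. The extreme gains in Theorem 4.2 would be impractical to detect by sampling, and Theorem 4.3(b) uses a test distribution concentrated between two balls. The exact critical distance for balls in a fixed dimension $d\ge2$ remains open, as does the one for convex partitions under uniform noise.

## References

- G. Barles and C. Georgelin. A simple proof of convergence for an approximation scheme for computing motions by mean curvature. *SIAM J. Numer. Anal.*, 1995.
- H. F. Blichfeldt. The minimum value of quadratic forms, and the closest packing of spheres. *Math. Ann.*, 1929.
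- J. Cheeger and S.-T. Yau. A lower bound for the heat kernel. *Comm. Pure Appl. Math.*, 1981.
- J. Cohen, E. Rosenfeld and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- A. Enciso, R. Lucà and D. Peralta-Salas. Vortex reconnection in the three dimensional Navier–Stokes equations. *Adv. Math.*, 2017.
- Y. Gao, H. Rosenberg, K. Fawaz, S. Jha and J. Hsu. Analyzing accuracy loss in randomized smoothing defenses. arXiv:2003.01595, 2020.
- M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- B. F. Logan. *Properties of High-Pass Signals*. Thesis, Columbia University, 1965.
- B. Merriman, J. Bence and S. Osher. Motion of multiple junctions: a level set approach. *J. Comput. Phys.*, 1994.
- J. Mohapatra, C.-Y. Ko, T.-W. Weng, S. Liu, P.-Y. Chen and L. Daniel. Hidden cost of randomized smoothing. *AISTATS*, 2021.
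- A. Naor. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.
- A. Pal and J. Sulam. Understanding noise-augmented training for randomized smoothing. *TMLR*, 2023. arXiv:2305.04746.
- R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 1955.

## A Proof of Theorem 4.1

Let $w_i$ be the signed distance to $I_i$, negative inside, and let $w=\min_iw_i$. Since $I_i$ is convex,
$$w_i(x)=\max_{|n|=1}\Big(n\cdot x-\max_{y\in I_i}n\cdot y\Big). \tag{3}$$
Thus $w_i$ is convex, and $|\nabla w_i|=1$ almost everywhere. Its distributional Laplacian is a nonnegative measure. By Alexandrov's theorem, this measure dominates the pointwise Laplacian, which exists almost everywhere.

**Lemma A.1.** *Suppose that $\zeta_h\ge2b>0$, $w_i\ge-r$, and $\Delta w_i\ge\kappa(w_i)$ almost everywhere for a function $\kappa\ge0$. Let $U:[-r,b]\times(0,\infty)\to[0,1]$ be smooth and satisfy*
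$$2U_t=U_{ss}+\kappa(s)U_s\quad(s>-r),\qquad U_s\le0,\qquad U_s(b,t)=0,$$
*with $U(s,0^+)=1[s<0]$ for $s\ne0$. Then, for all $x$ and $\sigma$,*
$$1_A*p_\sigma(x)\le U\big(\min(w(x),b),\sigma^2\big).$$

*Proof.* Put $V(x,t)=U(\min(w(x),b),t)$ and fix $t>0$. Let $G(s)=U(s,t)-U(b,t)$ for $s\le b$, and $G(s)=0$ for $s>b$. Then $G'$ is Lipschitz and nonpositive. The sets $\{w_i<b\}$ are disjoint, so
$$V=U(b,t)+\sum_iG(w_i).$$

Let $\phi$ be a Gaussian density. The function $\chi=-G'(w_i)\phi$ is nonnegative, Lipschitz and compactly supported. Integration by parts gives
$$\int G(w_i)\Delta\phi=\int\nabla\chi\cdot\nabla w_i+\int G''(w_i)\phi\le\int(G''+\kappa G')(w_i)\,\phi=2\int_{\{w_i<b\}}V_t\,\phi .$$
Since $U_s\le0$ vanishes at $b$, we have $2U_t(b,t)=U_{ss}(b,t)\ge0$. Hence $V_t\ge0$ on $\{w\ge b\}$. Summing over $i$ yields
$$\int V\Delta\phi\le2\int V_t\,\phi .$$
It follows that $t\mapsto\big(V(\cdot,t)*p_{\sqrt{\sigma^2-t}}\big)(x)$ is nondecreasing on $(0,\sigma^2)$. Its limits at the two ends are $1_A*p_\sigma(x)$ and $V(x,\sigma^2)$. ∎

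By Proposition 2.1, it now suffices to find such a $U$ with $U(s,t)<1/2$ for $s>0$.

**Part (a).** Take $b=r$ and $\kappa=0$. Let $U(\cdot,t)$ be the indicator of $[-2r,0]+4r\mathbb Z$ convolved with $\mathcal N(0,t)$. By symmetry, $U(0,t)=1/2$. Moreover,
$$U_s(s,t)=\Theta_t(s+2r)-\Theta_t(s),$$
where $\Theta_t$ is the heat kernel on $\mathbb R/4r\mathbb Z$. This kernel is strictly decreasing in the distance to the origin. So $U_s<0$ on $(-r,r)$ and $U_s(r,t)=0$, as required.

**Part (b).** Fix $x$, and take a direction $n$ attaining (3). Let $B(y,R)\supseteq I_i$ be the corresponding supporting ball. Then $w_i\ge|\cdot-y|-R$ everywhere. Equality holds at $x$, because $|x-y|-R\ge n\cdot(x-y)-R=w_i(x)$. Therefore
$$w_i\ge-R,\qquad\Delta w_i\ge\frac{d-1}{R+w_i}\quad\text{almost everywhere}.$$

Take $r=R$, $b=(2^{1/d}-1)R$ and $\kappa(s)=(d-1)/(R+s)$. Let $U(s,t)$ be the value at radius $R+s$ of the Neumann heat flow in $B(0,2^{1/d}R)$, with generator $\frac12\Delta$ and initial value $1_{B(0,R)}$. The maximum principle for the radial derivative gives $U_s<0$ on $(-R,b)$. It remains to prove that $U(0,t)\le1/2$.

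Use the volume coordinate $v=(1+s/R)^d-1\in[-1,1]$. The equation becomes $2U_t=(k(v)U_v)_v$, where $k(v)=(d/R)^2(1+v)^{2-2/d}$ is nondecreasing. Put
$$m(v,t)=\int_{-1}^v\big(U-\tfrac12\big).$$
Then $2m_t=k\,m_{vv}$ and $m_{vv}\le0$. Conservation of mass gives $m(\pm1,t)=0$, and initially $m(v,0)=(1-|v|)/2$.

The function $E(v,t)=m(-v,t)-m(v,t)$ therefore vanishes on the parabolic boundary of $[0,1]\times[0,\infty)$. In the interior,
$$2E_t-k(-v)E_{vv}=\big(k(-v)-k(v)\big)\,m_{vv}(v,t)\ge0 .$$
The weak maximum principle gives $E\ge0$. Hence $1-2U(0,t)=E_v(0,t)\ge0$. ∎

## B Proof of Theorem 4.2

A *pattern* is a $\pm1$-valued function on $\mathbb R/2\pi\mathbb Z$ with finitely many jumps. Values at the jumps are ignored. An *$\eta$-perturbation* moves each jump by at most $\eta$ and preserves their order.

Let $\mathcal P_K$ be the space of real trigonometric polynomials of degree less than $K$, with the normalized $L^2$ norm. Let $\Pi_K$ be the orthogonal projection onto it. Write $H_\beta$ for convolution with $\mathcal N(0,\beta^2)$, which multiplies frequency $k$ by $e^{-k^2\beta^2/2}$.

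**Lemma B.1 (Prescribing a vote).** *Let $u^*$ be a pattern with at least $2K$ jumps and $\Pi_Ku^*=0$. Let $v^*$ be a nonconstant pattern with at most $2K-2$ jumps. For every $\eta>0$ there are $\eta'>0$ and $\beta_0$ with the following property. If $\beta\ge\beta_0$ and $v$ is an $\eta'$-perturbation of $v^*$, then some $\eta$-perturbation $u$ of $u^*$ satisfies $\operatorname{sign}H_\beta u=v$ off the jumps of $v$.*

*Proof.* Moving a jump $x_j$ changes $\Pi_Ku$ at a rate that is a nonzero multiple of $\Pi_K\delta_{x_j}$. These vectors span $\mathcal P_K$, since a polynomial orthogonal to all of them has at least $2K$ zeros. By the implicit function theorem, there are $\gamma>0$ and a continuous choice of $\eta$-perturbations $u_f$ such that
$$\Pi_Ku_f=f\qquad(f\in\mathcal P_K,\ \|f\|\le2\gamma).$$

Let $y_1,\dots,y_{2n}$ be the jumps of $v$. Define $q(x)=\pm\prod_j\sin((x-y_j)/2)$, with the sign chosen so that $\operatorname{sign}q=v$. Then $q\in\mathcal P_K$ and $\|q\|\le1$. Let $\mathcal L$ send a continuous function to its least-norm interpolant in $\mathcal P_K$ at the points $y_j$. If $\eta'$ is small, then, uniformly in $v$, the operator $\mathcal L$ is bounded and
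$$|q(x)|\ge c_1\operatorname{dist}(x,\{y_j\})\quad\text{for some }c_1>0. \tag{4}$$

Put $\lambda=\gamma e^{-(K-1)^2\beta^2/2}$. For $g\in\mathcal P_K$ with $\|g\|\le2$, the polynomial $f=\lambda H_\beta^{-1}g$ has norm at most $2\gamma$. The Fourier coefficients of a pattern have modulus at most one, so
$$H_\beta u_f=\lambda(g+E_g),\qquad\|E_g\|_{C^1}\le\lambda^{-1}\sum_{|k|\ge K}(1+|k|)e^{-k^2\beta^2/2}.$$
This bound tends to zero as $\beta\to\infty$.

For large $\beta$, the continuous map $g\mapsto q-\mathcal LE_g$ therefore sends the ball $\|g\|\le2$ into itself. By Brouwer's theorem it has a fixed point, for which
$$\lambda^{-1}H_\beta u_f=q+(E_g-\mathcal LE_g).$$
The last term vanishes at every $y_j$, and its derivative is smaller than $c_1$ in modulus when $\beta$ is large. By (4), the sum has the sign of $q$. ∎

To use this lemma twice, we need a pattern that resembles a square wave, has fewer jumps, and still has almost the same spectral gap.

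**Lemma B.2 (Removing one period).** *For every $\theta\in\mathbb R$ and small $\varepsilon>0$ there is an integer $m\ge0$ with the following property. For all large $N$, there is a pattern $v^*$ with exactly $2N-2$ jumps and $\Pi_{N-1-m}v^*=0$ that differs from $\operatorname{sign}\sin(Nx+\theta)$ on a fraction $O(\varepsilon)$ of the circle.*

*Proof.* Choose a real trigonometric polynomial $\phi_0$ with $|\phi_0(x)-x-\theta|<\varepsilon$ for $|x|\le\pi-\varepsilon$. Write $\phi_0(x)=-2\operatorname{Im}g(e^{ix})$ for a complex polynomial $g$. Let $Q$ be a Taylor polynomial of $e^g$ of large degree $m$. Then $Q$ has no zeros in the closed unit disc. On the circle, $\overline Q/Q=e^{i\phi}$, where $\phi$ is smooth, periodic and within $\varepsilon$ of $\phi_0$.

Set
$$v^*(x)=\operatorname{sign}\sin\big((N-1)x+\phi(x)\big).$$
For large $N$ the phase is strictly increasing, so there are $2N-2$ jumps. The phase is within $2\varepsilon$ of $Nx+\theta$ for $|x|\le\pi-\varepsilon$, which gives the approximation.

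For $z=e^{ix}$, put $F(z)=z^{N-1}\overline{Q(z)}/Q(z)$. This function extends holomorphically to a neighborhood of the closed disc, with a zero of order at least $N-1-m$ at the origin. Every positive power of $F$ thus contains only frequencies at least $N-1-m$. Finally,
$$v^*=\frac4\pi\sum_{j\ge1\text{ odd}}\frac{\operatorname{Im}F^j}{j},$$
with uniformly bounded partial sums. Hence $\Pi_{N-1-m}v^*=0$. ∎

**Two rounds of voting.** Let $u_0^*=\operatorname{sign}\sin Nx$, which has $2N$ jumps and satisfies $\Pi_Nu_0^*=0$. Let $u_1^*$ be the pattern of Lemma B.2 with $\theta=\pi a$. Obtain $u_2$ from $\operatorname{sign}\sin(Nx+\pi b)$ by making $m+2$ of its negative intervals positive, so that it has $2(N-1-m)-2$ jumps. For large $N$, the patterns $u_1^*$ and $u_2$ disagree with $u_0^*$ on fractions $a+O(\varepsilon)$ and $b+O(\varepsilon)$ of the circle. Fix such an $N$.

Apply Lemma B.1 to $(u_0^*,u_1^*)$ with $K=N$ and a small $\eta$, obtaining $\eta'$. Apply it again to $(u_1^*,u_2)$ with $K=N-1-m$ and tolerance $\min(\eta,\eta')$. For large $\beta$, we obtain first $u_1$ and then $u_0$ such that
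$$\operatorname{sign}H_\beta u_0=u_1,\qquad\operatorname{sign}H_\beta u_1=u_2 .$$
If $\eta\le\varepsilon/N$, then $u_1$ and $u_2$ disagree with $u_0$ on fractions $a+O(\varepsilon)$ and $b+O(\varepsilon)$.

Rescale the line and $\beta$ so that $\pi/N$ becomes $(\zeta+2r)/2$. If $\eta$ was small enough, every interval between consecutive jumps of $u_0$ now has length in $(\zeta,2r)$.

**Passing to a cube.** Let $A^\infty=\{x\in\mathbb R^d:u_0(x_1)=1\}$, taken closed. Put $\mathcal X=[-L,L]^d$ and $A=A^\infty\cap\mathcal X$, where $\pm L$ are not jumps. The components of $A$ are boxes with the required inradii and distances.

Tile space by cubes whose side is the period. Consider any sequence of tiles whose distance from $\mathbb R^d\setminus\mathcal X$ tends to infinity as $L\to\infty$. After translating each tile to the origin, $1_A$ converges pointwise to $1_{A^\infty}$. The votes converge by dominated convergence. The limiting vote ties only on a null set, so $1_{T_\beta A}$ converges almost everywhere to $1[u_1=1]$. Repeating the argument, $1_{T_\beta T_\beta A}$ converges almost everywhere to $1[u_2=1]$.

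All but a vanishing fraction of the tiles lie at distance at least $\sqrt L$ from the boundary. The two risks therefore converge to $a+O(\varepsilon)$ and $b+O(\varepsilon)$. The exact posterior is $(1_A*p_\beta)/(1_{\mathcal X}*p_\beta)$, and its denominator tends to one along these tiles, so it gives the same limits. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## C Proof of Theorem 4.3

Scale so that $R=1$. All measures on spheres are normalized.

**Lemma C.1 (Only two balls matter).** *Fix $c>0$. Consider balls of radii at most $1$ and pairwise distances at least $c/d$, none containing the origin. On any sphere centered at the origin, their traces other than the two largest have total measure at most $e^{-c'\sqrt d}$ for large $d$. Here $c'>0$ and the lower bound on $d$ depend only on $c$.*

*Proof.* Let the sphere have radius $\rho$. The traces are disjoint caps smaller than hemispheres. Let $n_i$ be their unit axes, and let $s_1\ge s_2\ge\cdots$ be the sines of their angular radii. Then $\rho s_i\le1$, and the angular gaps are at least $c/(d\rho)\ge cs_1/d$.

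A cap with sine $s$ has measure $\mu(s)$ proportional to $\int_0^sy^{d-2}(1-y^2)^{-1/2}dy$. Hence
$$\mu(\lambda s)\ge\lambda^{d-1}\mu(s)\qquad(\lambda\ge1,\ \lambda s\le1). \tag{5}$$
We also use the fact that a set of vectors in $\mathbb R^k$ with pairwise negative inner products has at most $k+1$ elements. Three ranges cover all the caps.

*Small caps: $s_i\le s_1/\sqrt d$.* Increase the angular radius of each by $cs_i/(2\sqrt d)$. Their interiors remain disjoint. For large $d$, each sine grows by a factor of at least $1+c/(4\sqrt d)$. By (5), their original total measure is at most $(1+c/(4\sqrt d))^{-(d-1)}$.

*Large caps: $s_i>1/\sqrt2$.* Their axes have pairwise negative inner products, so there are at most $d+1$ of them. Three unit vectors cannot have all their inner products below $-1/2$, so $s_3\le\sqrt3/2$. The large caps with $i\ge3$ thus have total measure at most $(d+1)(\sqrt3/2)^{d-1}$.

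*The remaining caps.* Divide them into $O(\log d)$ groups, each with sines in an interval $(s,1.2s]$, where $s\le1/\sqrt2$. Within a group, $n_i\cdot n_j<1-2s^2$. Replace each cap by
$$\{\omega:n_i\cdot\omega\ge\sqrt{1-2s^2}\},$$
which has sine $\sqrt2s$. If $\omega$ lies in several enlarged caps, the projections of their axes onto $\omega^\perp$ have pairwise negative inner products. So no point is covered more than $d$ times. By (5), the group has total measure at most $d(1.2/\sqrt2)^{d-1}$.

Adding the three bounds proves the lemma. ∎

**Part (a).** Nice noise is a mixture of uniform measures on spheres. By Proposition 2.1, it suffices to show that $A$ covers less than half of every sphere centered outside $A$. Suppose that this fails along a sequence $d\to\infty$, for spheres of radius $\rho$ centered at $0\notin A$.

Let a ball of radius $R_i\le1$ meet the sphere, and let $\delta_i\in(0,\rho]$ be its distance from the origin. The cosine of the angular radius of its cap is
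$$\frac{\delta_i}\rho+\frac{\rho^2-\delta_i^2}{2\rho(R_i+\delta_i)}\ \ge\ \frac{\rho/2+\delta_i/\rho}{1+\rho}.$$
One cap covers less than half of the sphere, so at least two balls meet it. The two largest caps satisfy $\delta_1+\delta_2\ge c/d$. In particular, $\rho\ge c/(2d)$.

Put $t=\rho\sqrt d/2$, so that $t\ge c/(4\sqrt d)$. Let $F_d$ be the upper tail of $\sqrt d\,\omega_1$ for a uniform unit vector $\omega$. For $d\ge3$ it is nonincreasing and convex on $[0,\infty)$. The bound on the two largest caps is therefore greatest at $(\delta_1,\delta_2)=(0,c/d)$. Lemma C.1 gives
$$\frac12\le F_d\Big(\frac t{1+\rho}\Big)+F_d\Big(\frac{t+c/(2t)}{1+\rho}\Big)+e^{-c'\sqrt d}. \tag{6}$$

Pass to a subsequence on which $t$ converges in $[0,\infty]$.

- If $t\to\infty$, then $t/(1+\rho)\to\infty$, and the right side of (6) tends to zero.
- If $t\to t_0\in(0,\infty)$, the right side tends to $\bar\Phi(t_0)+\bar\Phi(t_0+c/(2t_0))$. This is less than $1/2$ by (2), since $c>c^*$.
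- If $t\to0$, the first term is $\frac12-(1+o(1))t/\sqrt{2\pi}$, because the density of $\sqrt d\,\omega_1$ converges locally uniformly to the Gaussian density. The second term is $O(t^2)$ by Chebyshev's inequality. The third is $o(t)$, since $t\ge c/(4\sqrt d)$.

Each case contradicts (6).

**Part (b).** It suffices to treat $c$ slightly below $c^*$. Fix a maximizer $t$ in (2), so that $t'=t+c^*/(2t)$. Let $A$ be the union of the unit balls centered at $-e_1$ and $(1+c/d)e_1$. Take $\beta=2t/d$ for Gaussian noise, or $\beta=2t/\sqrt d$ for uniform noise.

For independent $V,V'\sim p_\beta$, the variable $dV_1/(2t)$ converges in law to a standard Gaussian $G$. Also $d|V|^2\to4t^2$ and $d\,V\cdot V'\to0$ in probability. A point $y$ lies in $A$ exactly when
$$2y_1+|y|^2\le0\qquad\text{or}\qquad 2(1+c/d)y_1\ge|y|^2+2c/d+c^2/d^2 .$$
Define
$$f_n(g)=\bar\Phi(nt+g)+\bar\Phi\big(nt+c/(2t)-g\big).$$
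Substituting $y=V$ shows that $1_A*p_\beta(0)\to f_1(0)$. Substituting $y=V+V'$ and conditioning on $V$ shows that $1_A*p_\beta(V)$ converges in law to $f_2(G)$. Since $f_2$ is analytic and nonconstant,
$$1_{T_\beta A}*p_\beta(0)\longrightarrow\mathbb P\big(f_2(G)\ge1/2\big).$$

At $c=c^*$ we have $f_1(0)=1/2$ and $\mathbb P(-t\le G\le t')=1/2$. On $[-t,t']$, both arguments in $f_2$ are positive, so $f_2$ is convex there. Its value at either endpoint is $\bar\Phi(t)+\bar\Phi(t'+2t)<1/2$. Hence $f_2<1/2$ on a compact interval of Gaussian measure greater than $1/2$. This remains true for $c$ slightly below $c^*$, where also $f_1(0)>1/2$.

For large $d$, the plain vote at the origin therefore exceeds $1/2$, while the augmented vote is below $1/2$. By continuity, both inequalities hold in a neighborhood of the origin. Since $0\in\partial A$, the part of this neighborhood outside $A$ is the required open set. ∎
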